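# The Price of an Unknown Constant in Multi-Start Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-start strategy divides processing time among instances of a local search algorithm according to estimates of their potential. If the potential is measured by the Gittins index and is known exactly, it is optimal to always advance the most promising instance. We determine what can be achieved when it is known only within a factor $\kappa$. For $K$ arbitrary independent instances and fixed $\kappa>1$, the best possible ratio between the expected time to reach a target and that of the fully informed optimal strategy is

$$\Theta\left(\frac{\exp\sqrt{2\ln\kappa\,\ln K}}{\sqrt{\ln K}}\right).$$

It is attained by dividing the estimates of each instance by one random weight; without the weights the ratio is $\Omega(K)$. A bounded ratio is possible if and only if $\kappa-1=O(\ln\ln K/\ln K)$. The same law holds for an unlimited supply of instances, with the optimal expected time in place of $K$. There it is attained, up to logarithmic factors, by a parameter-free strategy that only compares function values at equal step numbers. The same exponent governs index errors in the classical discounted bandit problem.

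## 1. Introduction

The running time of a local search algorithm can depend strongly on its starting point and its random choices. It is therefore common to start many instances and to give more steps to those that look promising. The judgment of promise is never exact, and a multi-start strategy has to work in spite of its errors.

György and Kocsis (2011) designed their MetaMax strategies around this difficulty. They estimate the potential of each instance from a convergence rate that is known only up to a constant, and they hedge over that constant. Their analysis allows a quadratic increase in the number of steps, while their experiments showed a logarithmic one. They left this gap open, together with a finite-time analysis. Behind these questions lies a more basic one: *how much must any strategy lose if it knows the potential of its instances only up to a constant?*

To make this precise, we measure potential by the quantity that an optimal strategy uses. This is the Gittins index, or *grade*, of an instance: the least expected number of further steps per unit probability of reaching the target. We allow the estimate of the grade to be wrong by a factor $\kappa$, in a way that may change from state to state. The benchmark is the optimal adaptive strategy, which knows the laws and the states of all instances.

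One might expect a constant error to cost a constant factor, or perhaps a logarithmic one. For fixed $\kappa>1$ we prove the following.

- With $K$ instances, the optimal loss factor is $e^{\sqrt{2\ln\kappa\ln K}}/\sqrt{\ln K}$ up to constants (Theorem 5 and Corollary 6). This exceeds every power of $\ln K$ and is smaller than every power of $K$. The instances may run different algorithms, and nothing is assumed about their trajectories.
- With an unlimited supply of identically distributed instances and optimal expected time $C$, the same formula holds with $C$ in place of $K$ (Theorem 7).
- In the latter case numerical estimates are unnecessary. It suffices that a better function value, at the same step number, never comes with a grade more than $\kappa$ times worse. A single strategy, which knows neither $\kappa$, nor $C$, nor any convergence rate, is then optimal up to logarithmic factors (Theorem 11). MetaMax can need $\Omega(C^2)$ steps under the same assumption.

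The underlying bounds hold for all finite values of the parameters.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4.1 treats a fixed number of instances, Section 4.2 an unlimited supply, and Section 4.3 the scope of the results. Section 5 covers discounted bandits, and Section 6 concludes.

## 2. Related Work

When instances give no sign of progress, Luby, Sinclair, and Zuckerman (1993) showed that not knowing the run-time distribution costs a logarithmic factor; see also Scaman (2023). When progress is observed and its law is known, the problem is solved by the index theorem of Gittins (1979). We use its undiscounted form, due to Dumitriu, Tetali, and Winkler (2003). Streeter (2019) derived the corresponding optimal restart policy for black-box optimization, and Scully and Terenin (2025) survey the area. These optimal strategies are our benchmark.

Model-free methods include MetaMax, successive halving (Jamieson & Talwalkar, 2016), Hyperband (Li et al., 2018) and median stopping (Golovin et al., 2017). From the last three we take the idea of comparing instances at equal step numbers. The guarantees for successive halving and Hyperband are stated in terms of convergence envelopes and limiting values, and make no comparison with the optimal adaptive strategy.

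Additive bounds on the loss from deviating from an index policy go back to Glazebrook (1982) and Katehakis and Veinott (1987). Gupta, Jiang, Scully, and Singla (2019) treat small errors in the transition probabilities. The closest results are in scheduling. Scully and van Kreveld (2023, Theorem 5.9) use our error model and prove that, in the M/G/1 queue, following a $\kappa$-approximate index increases the mean response time by at most a factor $\kappa$. Moseley, Newman, Pruhs, and Zhou (2025) show that the Gittins policy is fragile under misspecified job size distributions, and they repair it at a cost that depends only on the error. In both problems every job must be finished. We show that when only one instance has to finish, no guarantee that depends on $\kappa$ alone is possible. We know of no earlier tight bound for this case.

Our proofs use the prevailing-charge accounting of Weber (1992). Perturbing scores once and then acting greedily is familiar from online learning (Kalai & Vempala, 2005) and from graph decomposition by random shifts (Miller, Peng, & Xu, 2013). The telescoping step in Theorem 11 is a form of region growing (Awerbuch & Peleg, 1990).

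## 3. Preliminaries

An instance is a Markov chain $X_0,X_1,\ldots$ on a countable state space, with an absorbing target state $*$ and a fixed initial state $X_0\ne *$. When maximizing a function $f$, the target is entered once a prescribed value, such as $f^*-\varepsilon$, has been found. A random starting point is drawn in the first step. The state may contain the whole history, so the function values need not be Markov. The *age* of an instance is the number of steps it has taken, and $\tau$ is the age at which it hits $*$.

Instances are independent. A strategy repeatedly chooses one of them and advances it by one step. We write $T$ for the total number of steps until some instance reaches its target. OPT denotes the infimum of $\mathbb ET$ over *informed* strategies, which know all transition laws and observe all states. We assume $\mathrm{OPT}<\infty$.

The *grade* of a state $x\neq *$ is

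$$\gamma(x)=\inf_\sigma\frac{\mathbb E_x\sigma}{\mathbb P_x(X_\sigma=*)}\in[1,\infty],$$

where $\sigma$ ranges over stopping times of finite mean with $1\le\sigma\le\tau$. A small grade means high potential. With $\sup\emptyset=0$, define

$$\Gamma=\sup_{n<\tau}\gamma(X_n),\qquad \sigma_\lambda=\min\{n:X_n=*\text{ or }\gamma(X_n)>\lambda\},\qquad V_\lambda(x)=\mathbb E_x(\lambda-\Gamma)^+.$$

Thus $0\le V_\lambda\le\lambda$, $V_\lambda(*)=\lambda$, and $V_\lambda(x)=0$ if $\gamma(x)\ge\lambda$. We write $\mathbb E[Y;A]$ for $\mathbb E[Y\mathbf 1_A]$. The following facts are standard (Weber, 1992; Dumitriu et al., 2003). Appendix A proves them in the form we need.

**Lemma 1** *Let $0\le\lambda<\infty$.*

*(i) If $x\ne*$ and $\gamma(x)\le\lambda$, then $\mathbb E_xV_\lambda(X_1)=V_\lambda(x)+1$.*

*(ii) $\mathbb E_x\sigma_\lambda=\mathbb E_x[\Gamma;\Gamma\le\lambda]$. Almost surely, $X_{\sigma_\lambda}=*$ if and only if $\Gamma\le\lambda$.*

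*(iii) For finitely or countably many instances, $\mathrm{OPT}\ge\mathbb E\inf_i\Gamma_i$.*

If $C=\gamma(X_0)$ is finite, then $\Gamma\geq C$, and (ii) gives

$$1\le \mathbb E\sigma_C=C\,\mathbb P(\Gamma=C).\tag{1}$$

So a trial stopped at $\sigma_C$ succeeds with probability at least $1/C$. By Wald's identity, repeating it on fresh copies takes $C$ steps in expectation. Together with (iii), this shows that $\mathrm{OPT}=C$ when the supply of copies is unlimited.

A *$\kappa$-estimate* is any function $s$ on the non-target states with

$$\gamma(x)\le s(x)\le\kappa\gamma(x).$$

An *estimate-based* strategy may randomize, but it observes only the estimates of the visited states and whether the target has been reached. Let $\rho(K,\kappa)$ be the infimum, over such strategies, of the supremum of $\mathbb ET/\mathrm{OPT}$ over all collections of $K$ instances with $\kappa$-estimates. The index theorem says that $\rho(K,1)=1$. Unless stated otherwise, $\kappa>1$.

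## 4. Multi-Start Search Strategies

The obvious strategy steps the instance with the smallest estimate. It fails even on $K$ instances that each reach the target after exactly $N$ steps. The grade at age $n$ is then $N-n$, and $\min\{N+n,\kappa(N-n)\}$ is a $\kappa$-estimate. This estimate increases up to age $\lfloor N(\kappa-1)/(\kappa+1)\rfloor$, so all instances are advanced to that age. As $N\to\infty$, the loss factor is at least $K(\kappa-1)/(\kappa+1)$.

The difficulty is that small errors can make many instances take turns, each being interrupted before its work pays off. We use randomization to separate them. The bounds are expressed through

$$\Phi(k)=k!\,\kappa^{k(k+1)/2},\qquad m(K,\kappa)=\min\{k\in\{1,2,\ldots\}:\Phi(k)\ge K\},$$

defined for real $K\ge1$.

### 4.1 Constant Number of Instances

Let $m=m(K,\kappa)$, $a_k=k+\log_\kappa k$ and $I_k=[\kappa^{m-k},\kappa^{m-k+1}]$. Define a random weight $Z\ge1$ through its continuous tail function $G(z)=\mathbb P(Z>z)$:

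- $G(z)=1$ for $z\le1$;
- on $I_k$, for $k=m,\ldots,1$, $G(z)$ is proportional to $z^{-a_k}$;
- on $I_0$, $G$ decreases linearly to $0$.

Across $I_k$, $k\geq1$, the tail drops by the factor $k\kappa^k$. Hence $G(\kappa^{m-k})=\Phi(k)/\Phi(m)$, and in particular $G(\kappa^m)\le1/K$.

> **Perturb(K)**
>
> **Parameters:** $K$ and $\kappa$.
>
> **Initialization:** Draw independent weights $Z_1,\ldots,Z_K$ with tail $G$.
>
> Until the target is reached, step an instance $i$ whose current estimate divided by $Z_i$ is smallest.

Figure 1: The Perturb(K) strategy.

Lemma 2 bounds the cost of running one instance up to a threshold on its estimate. Lemma 3 shows that a random threshold makes this cost essentially proportional to the probability of success. Lemma 4 constructs the hard instances, and Theorem 5 combines the three.

For an instance with a $\kappa$-estimate $s$, put

$$M=\sup_{n<\tau}s(X_n),\qquad N(\lambda)=\min\{n:X_n=*\text{ or }s(X_n)>\lambda\},$$

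$$\phi(\lambda,M)=\begin{cases}M,&M\le\lambda,\\(\lambda-M/\kappa)^+,&M>\lambda.\end{cases}$$

Note that $\Gamma\le M\le\kappa\Gamma$ and $\phi(\lambda,M)\le M$.

**Lemma 2** *For every $\lambda\in[0,\infty]$, $\mathbb EN(\lambda)\le\mathbb E\phi(\lambda,M)$.*

**Proof** Let $\lambda<\infty$, $N=N(\lambda)$ and $\Gamma'=\sup_{N\le n<\tau}\gamma(X_n)$. All states before time $N$ have grade at most $\lambda$. Therefore $N\le\sigma_\lambda$, and $\Gamma\le\lambda$ is equivalent to $\Gamma'\le\lambda$. Applying Lemma 1(ii) at time $0$ and, by the strong Markov property, at time $N$, we get

$$\mathbb EN=\mathbb E\sigma_\lambda-\mathbb E(\sigma_\lambda-N)=\mathbb E[\Gamma-\Gamma';\Gamma\le\lambda].$$

If $M\le\lambda$, the integrand is at most $\Gamma\le M$. If $M>\lambda$, the states before time $N$ do not affect the supremum $M$. Then $\Gamma'\ge M/\kappa$, and the integrand is at most $(\lambda-M/\kappa)^+$.

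For $\lambda=\infty$ we may assume $\mathbb EM<\infty$. Monotone convergence in Lemma 1(ii) then gives $\mathbb E\tau=\mathbb E\Gamma\le\mathbb EM$. □

**Lemma 3** *For fixed $\theta\in(0,\infty)$ and $M\in(0,\infty]$,*

$$\mathbb E\,\phi(Z\theta,M)\le\theta\kappa^{m+1}\left(3\,\mathbb P(Z\theta>M)+\frac4K\right).$$

**Proof** The left side vanishes if $M=\infty$. Otherwise put $y=M/\theta$. The left side divided by $\theta$ equals

$$yG(y)+\mathbb E[(Z-y/\kappa)^+;Z<y]\ \le\ yG(y)+\int_{y/\kappa}^yG(z)\,dz.\tag{2}$$

For $y\le1$ this is at most $2=2G(y)$.

Let $y\in I_k$ with $1\le k\le m$, and put $a=a_{k+1}$. On $[y/\kappa,y]$ the decay exponent of $G$ is at most $a$, so $G(ty)\le t^{-a}G(y)$ for $1/\kappa\le t\le1$. Since $a-1\ge k$ and $\kappa^{a-1}=(k+1)\kappa^k$,

$$\int_{y/\kappa}^yG(z)\,dz\le yG(y)\frac{\kappa^{a-1}}{a-1}\le2\kappa^{m+1}G(y).\tag{3}$$

Thus (2) is at most $3\kappa^{m+1}G(y)$.

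Finally let $y>\kappa^m$. Then $yG(y)\le\kappa^{m+1}/K$, and the integral in (2) is at most the integral of $G$ over $I_1\cup I_0$. The part over $I_1$ is at most $2\kappa^{m+1}/K$, by (3) at $y=\kappa^m$. The part over $I_0$ is at most $\kappa^{m+1}/K$. □

In the next construction, the work of each stage is justified by a rare opportunity in the following, much longer stage. The estimates do not reveal which instances have that opportunity.

**Lemma 4** *Suppose that $R=e^{-5}\kappa^{m-2}>1$, and let $u\ge K/\kappa^{m-1}$. There is a chain, with a $\kappa$-estimate that depends only on the age, such that:*

*(i) $\gamma(X_0)\le2u$, and all grades are at most $2Ru$;*

*(ii) every estimate-based strategy has $\mathbb ET\ge Ru$, even if it knows the transition law and has infinitely many copies of the chain.*

**Proof** Let $d=m-1\ge2$ and $r=\kappa e^{-5/(d-1)}$. Then $r^{d-1}=R>1$ and $(1+1/d)r\le\kappa$. For $0\le j\le d$ set

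$$q_j=r^{j-d},\qquad u_j=ur^{j-1},$$

so that $q_j/u_j=1/(Ru)$. Let $n_0=1$ and $n_j=\lceil2d\,n_{j-1}/q_j\rceil\le 3d\,n_{j-1}/q_j$ for $1\le j\le d$. Using $d^d\le e^dd!$, $3e<e^{5/2}$ and $\Phi(d)<K$, we obtain

$$n_j\le n_d\le(3d)^dr^{d(d-1)/2}\le d!\,\kappa^{d(d-1)/2}\le K/\kappa^d\le u.\tag{4}$$

The chain passes through stages $0,\ldots,d$. Stage $j<d$ lasts $n_j$ steps, and stage $d$ lasts forever. In stage $0$ the instance is *idle*. On entering stage $j\ge1$ it becomes *active* for that stage with probability $q_j$, independently of the past, and is idle otherwise. An active step in stage $j$ reaches the target with probability $1/u_j$. An idle step never does.

We first bound the grades. From stage $j$ on, no step succeeds with probability above $1/u_j$. So $\mathbb P_x(X_\sigma=*)\le\mathbb E_x\sigma/u_j$ for every state $x$ of stage $j$, which gives $\gamma(x)\ge u_j$. Equality holds for active states, by taking $\sigma=1$.

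From an idle state of stage $j<d$, use the following rule: finish the stage, and if the instance then becomes active, take up to $n_{j+1}$ more steps. By (4), these extra steps succeed with probability

$$p=1-(1-1/u_{j+1})^{n_{j+1}}\ge\frac{n_{j+1}}{2u_{j+1}},$$

and their expected number is $pu_{j+1}$. Therefore

$$\gamma(x)\le\frac{n_j+q_{j+1}pu_{j+1}}{q_{j+1}p}\le u_{j+1}\left(1+\frac{2n_j}{q_{j+1}n_{j+1}}\right)\le\left(1+\frac1d\right)u_{j+1}\le\kappa u_j.\tag{5}$$

Hence assigning $\kappa u_j$ to all states of stage $j$ defines a $\kappa$-estimate. Since $u_1=u$ and $u_d=Ru$, (i) follows too.

Until it succeeds, an estimate-based strategy learns only that its steps have failed. Given this information, an instance in stage $j$ is active with probability at most $q_j$. Every step therefore succeeds with conditional probability at most $q_j/u_j=1/(Ru)$, which proves (ii). □

**Theorem 5** *For every integer $K\ge2$ and every $\kappa>1$, with $m=m(K,\kappa)$,*

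$$\frac{\kappa^{m-2}}{600}\le\rho(K,\kappa)\le8\kappa^{m+2}.$$

*The upper bound is achieved by Perturb(K).*

**Proof** *Upper bound.* Generate all trajectories in advance and let $\Theta_i=\min_{l\ne i}M_l/Z_l$. The weighted estimate of instance $l$ never exceeds $M_l/Z_l$. So instance $i$ is stepped only in states whose estimate is at most $Z_i\Theta_i$, and it takes at most $N_i(Z_i\Theta_i)$ steps. This threshold is independent of its trajectory, so Lemma 2 gives

$$\mathbb ET\le\mathbb E\sum_{i=1}^K\phi(Z_i\Theta_i,M_i).$$

Let $M_*=\min_iM_i$. By Lemma 1(iii), $\mathbb EM_*\le\kappa\,\mathrm{OPT}$. Condition on $M_1,\ldots,M_K$ and fix an index that attains $M_*$. Its term is at most $M_*$.

For every other index $i$, the variable $\Theta_i$ is at most $M_*$ and is independent of $Z_i$. By Lemma 3, the conditional expectation of its term is at most

$$M_*\kappa^{m+1}\big(3\,\mathbb P(M_i/Z_i<\Theta_i\mid M_1,\ldots,M_K)+4/K\big).$$

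The events $\{M_i/Z_i<\Theta_i\}$ are disjoint. Summing over $i$, we get

$$\mathbb ET\le(1+7\kappa^{m+1})\,\mathbb EM_*\le8\kappa^{m+2}\,\mathrm{OPT}.$$

*Lower bound.* If $R\le1$, the claim follows from $\rho\ge1$. Otherwise put $y=\kappa^{m-1}\geq R$ and take $K$ copies of the chain of Lemma 4 with $u=K/y$.

An informed strategy can run the copies in turn up to $\sigma_C$, where $C=\gamma(X_0)\le2u$. By (1), this costs at most $2u$ in expectation, and all $K$ trials fail with probability at most $e^{-K/(2u)}=e^{-y/2}$. In that event it runs one copy to the target, at expected cost at most $2Ru$ by Lemma 1(ii). Hence

$$\mathrm{OPT}\le2u(1+ye^{-y/2})\le4u.$$

By Lemma 4(ii), $\rho\ge R/4\geq\kappa^{m-2}/600$. □

**Corollary 6** *Let $K\to\infty$.*

*(i) For fixed $\kappa>1$, $\rho(K,\kappa)=\Theta\big(e^{\sqrt{2\ln\kappa\ln K}}/\sqrt{\ln K}\big)$, with constants depending only on $\kappa$.*

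*(ii) For $\kappa=\kappa_K\in(1,2]$, $\rho(K,\kappa)$ stays bounded if and only if $\kappa-1=O(\ln\ln K/\ln K)$.*

**Proof** Put $\delta=\ln\kappa$ and $L=\ln K$. For fixed $\delta$, the inequalities $\Phi(m-1)<K\le\Phi(m)$ give $L=\delta m^2/2+m\ln m+O(m)$. So $m=\Theta(\sqrt L)$ and $\sqrt{2\delta L}=\delta m+\ln m+O(1)$, which proves (i).

In (ii), Theorem 5 gives $\rho=\Theta(e^{\delta m})$. Since $(m-1)!<K$, we always have $m=O(L/\ln L)$, so the condition is sufficient. Conversely, if $\delta m=O(1)$, then $L\le m\ln m+O(m)$. This forces $m=\Omega(L/\ln L)$ and hence $\delta=O(\ln L/L)$. □

By comparison, the example at the start of Section 4 shows that the unperturbed strategy needs $\kappa-1=O(1/K)$ for a bounded ratio.

### 4.2 Unbounded Number of Instances

Now suppose that fresh copies of one chain can be started at any time, so that $\mathrm{OPT}=C=\gamma(X_0)$. The optimal time takes over the role of $K$.

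**Theorem 7** *Let $\bar C\ge1$ and $m=m(\bar C,\kappa)$. Over all chains with $C\le\bar C$, the smallest worst-case expected time of an estimate-based strategy lies between $\bar C\kappa^{m-2}/300$ and $7\bar C\kappa^{m+4}$. The strategy for the upper bound does not need $\bar C$.*

**Proof** Let $K'=s(X_0)\in[C,\kappa C]$, $\theta=\kappa K'$ and $m'=m(K',\kappa)\le m+1$. Run fresh instances one after another, each up to $N(Z\theta)$, with a new weight $Z$ drawn from the distribution defined for $K'$.

By (1), a trial succeeds with probability $p\ge\mathbb P(\Gamma=C)\ge1/K'$. By Lemmas 2 and 3, its expected length is at most $\theta\kappa^{m'+1}(3p+4/K')\le7\theta\kappa^{m'+1}p$. Wald's identity gives $\mathbb ET\le7\kappa^{m+4}C$.

For the lower bound, put $K=\bar C$. If $R>1$, then $\kappa^{m-1}>2$, and Lemma 4 applies with $u=\bar C/2$. If $R\le1$, use the chain in which every step succeeds with probability $1/\bar C$. □

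Often no estimate of the grade is available, and the strategy sees only a value such as the best function value found by each instance. From now on the state includes the age, and each non-target state $x$ of positive age has an observed real value $v(x)$. We require only that values order instances of the same age roughly correctly.

**Assumption 8** *For some $\kappa\ge1$, any two non-target states $x,y$ of the same positive age with $v(x)\ge v(y)$ satisfy $\gamma(x)\le\kappa\max\{\gamma(y),C\}$.*

Nothing is assumed about states of different ages. In MetaMax such states are compared through a guessed convergence rate. The strategy in Figure 2 needs no such guess. It keeps only one instance alive, together with a table of past values.

> **Rank**
>
> For each round $B=2,4,8,\ldots$, set $\beta=1-1/B$ and run $B$ fresh instances one after another, as follows.
>
> (a) Take the first step.
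>
> (b) At age $n\ge1$, with current value $v$, let $k$ be the number of earlier instances of this round that took a step from a state of age $n$ and value at least $v$.
>
> (c) With probability $\beta^{k+1}$, take another step and return to (b). Otherwise abandon the instance.

Figure 2: The Rank strategy.

Lemma 9 bounds the length of a round. Lemma 10 shows that steps from states of small grade produce successes, as long as few earlier steps can outrank them. Theorem 11 shows that this condition holds at some level of the grade.

For the analysis we let every round run all $B$ instances, even after a success. An instance ends when it is abandoned or reaches the target. The counts $k$ only grow during a round, so the probability of following any given path decreases from one instance to the next.

**Lemma 9** *For any chain and any values, the expected number of steps in round $B$ is at most $9BH_B^2$, where $H_B=\sum_{i\le B}1/i$.*

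**Proof** Fix $n\ge1$ and condition on the instances before $i$. For a path $\omega=(\omega_1,\ldots,\omega_n)$ of non-target states, let $\mu_i(\omega)$ be the probability that instance $i$ follows $\omega$ and then takes a further step. Put $P_i(n)=\sum_\omega\mu_i(\omega)$ and

$$D(\omega',\omega)=|\{l\le n:v(\omega'_l)\ge v(\omega_l)\}|.$$

We always have $\mu_{i+1}\le\mu_i$. If instance $i$ follows $\omega'$ and takes a further step, then $\mu_{i+1}(\omega)=\beta^{D(\omega',\omega)}\mu_i(\omega)$.

Now $D(\omega',\omega)+D(\omega,\omega')\ge n$, and $(1-a)+(1-b)\ge1-ab$ for $a,b\in[0,1]$. By symmetrization, the conditional expectation of $P_i(n)-P_{i+1}(n)$ is at least

$$\sum_{\omega,\omega'}\mu_i(\omega)\mu_i(\omega')\big(1-\beta^{D(\omega',\omega)}\big)\ge\eta P_i(n)^2,\qquad\eta=\frac{1-\beta^n}2.$$

By Jensen's inequality, $x_i=\mathbb EP_i(n)$ satisfies $x_{i+1}\le x_i-\eta x_i^2$. Hence $1/x_{i+1}\ge1/x_i+\eta$ as long as these numbers are positive, and $x_i\le1/(\eta i)$.

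For $n\le B$ we have $\eta\ge n/(4B)$, so $\mathbb EP_i(n)\le4B/(in)$. For $n>B$ we have $P_i(n)\le\beta^{n-B}P_i(B)$. Instance $i$ therefore takes at most $1+4B(H_B+1)/i$ steps in expectation. Summing over $i\le B$ proves the claim. □

For $j\ge0$ let $\lambda_j=\kappa^jC$ and $S_j=\{x\ne*:\gamma(x)\le\lambda_j\}$. Conditionally on the earlier instances of the round, let $p(i)$ be the probability that instance $i$ succeeds, and let $w_j(i)$ be the expected number of steps it takes from states in $S_j$. Call instance $i$ *$j$-safe* if the earlier instances of the round took at most $B/2$ steps in total from states in $S_{j+1}$.

**Lemma 10** *Suppose that Assumption 8 holds and $B\ge3\lambda_j$. If instance $i$ is $j$-safe, then $p(i)\ge w_j(i)/(4\lambda_j)$.*

**Proof** By Assumption 8, every earlier step that is counted in $k$ at a state of $S_j$ was taken from a state of $S_{j+1}$ of the same age. A path has one state of each age. So, along any path, the counts at its states in $S_j$ add up to at most $B/2$.

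Modify the rule for instance $i$ by setting $k=0$ on $S_j$, and let $p'$ and $w'$ be the resulting values of $p(i)$ and $w_j(i)$. The original probability of following any path is between $\beta^{B/2}\ge1/2$ times and $1$ times the modified one. Thus $p(i)\ge p'/2$ and $w_j(i)\le w'$.

The modified run has finite expected length. By Lemma 1(i), each step from $S_j$ increases $V_{\lambda_j}$ by $1$ in expectation. Other steps cannot decrease it, since it vanishes at non-target states outside $S_j$. At a state of $S_j$, the probability of abandoning is at most $1/(B-1)$ times that of stepping. Therefore

$$w'\le\mathbb EV_{\lambda_j}(\text{final state})\le\lambda_j\left(p'+\frac{w'}{B-1}\right).$$

Since $B-1\ge2\lambda_j$, we get $w'\le2\lambda_jp'$. □

**Theorem 11** *Under Assumption 8, the Rank strategy satisfies*

$$\mathbb ET=O\left(\kappa\,C\,e^{\sqrt{2\ln\kappa\,\ln C}}\,\ln^3(2\kappa C)\right),$$

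*with an absolute implied constant. For $\kappa>1$, the lower bound of Theorem 7 also holds under Assumption 8 for all strategies that observe only values. So for each fixed $\kappa$, Rank is optimal in the worst case up to logarithmic factors.*

**Proof** Fix an integer $J\ge2$ and consider a round with

$$B\ge B_0=\max\left\{3\kappa^{J-1}C,\ (192JC)^{J/(J-1)}\kappa^{J/2}\right\}.$$

Let $b=B/(16J)$. For $0\le j\le J$, let $N_j$ be the least $N$ with $\sum_{i\le N}w_j(i)\ge b$. The first step is always taken, and it is taken from $S_0$, so $w_j(i)\ge1$. As the sets $S_j$ are nested, $B\ge N_0\ge\cdots\ge N_J\ge1$.

The event $\{i<N_j\}$ is determined by the instances before $i$. So the expected number of steps taken from $S_j$ by the instances $i<N_j$ equals $\mathbb E\sum_{i<N_j}w_j(i)\le b$. By Markov's inequality and a union bound over $j=1,\ldots,J$, the following holds with probability at least $7/8$: for every $j<J$, all instances $i\le N_{j+1}$ are $j$-safe.

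Work on this event and put $\Sigma=\sum_{i\le B}p(i)$. Since $w_j(i)$ is non-increasing in $i$, Lemma 10 gives

$$\Sigma\ge\frac1{4\lambda_j}\sum_{i\le N_{j+1}}w_j(i)\ge\frac b{4\lambda_j}\cdot\frac{N_{j+1}}{N_j},\qquad j=0,\ldots,J-1.$$

Take the geometric mean of these $J$ inequalities. The ratios telescope to $N_J/N_0\ge1/B$, so

$$\Sigma\ge\frac{B^{1-1/J}}{64JC\kappa^{(J-1)/2}}\ge3.$$

The process $\exp\big(\sum_{l\le i}p(l)\big)\mathbf 1\{\text{instances }1,\ldots,i\text{ fail}\}$ is a supermartingale, because $(1-p)e^p\le1$. Hence the probability that $\Sigma\ge3$ and all instances fail is at most $e^{-3}$. The round therefore fails with probability at most $1/8+e^{-3}<1/4$.

Rounds are independent and $B$ doubles between them. Lemma 9 thus gives $\mathbb ET=O(B_0\ln^2B_0)$.

It remains to choose $J$. Let $Q=\sqrt{2\ln\kappa\ln C}$ and

$$J=2+\left\lfloor\min\left\{\sqrt{2\ln C/\ln\kappa},\ \ln C\right\}\right\rfloor,$$

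where the square root is read as $\infty$ if $\kappa=1$. Then

$$\kappa^{J-1}\le\kappa e^Q,\qquad\kappa^{J/2}\le\kappa e^{Q/2},\qquad C^{1/(J-1)}\le e^{1+Q/2},$$

and $(192J)^{J/(J-1)}=O(\ln(2C))$. So $B_0=O(\kappa Ce^Q\ln(2C))$. Since $Q\le\ln(\kappa C)$, the upper bound follows.

For the lower bound, give all states of the chains used in Theorem 7 the same value. Their grades at any one age differ by at most a factor $\kappa$, so Assumption 8 holds, and the values reveal nothing. □

**Remark 12** *Both MetaMax and the schedule of Luby et al. can need $\Omega(C^2)$ steps under Assumption 8, even with $\kappa=1$.*

For MetaMax, let every instance have value $1-e^{-2n}$ at age $n$ and reach the target at age $N$, so that $C=N$. MetaMax starts one instance per round and steps the corners of the upper convex hull of the points $(h(n),\text{value})$. Take $h(n)=e^{-an}$, where $a\in(0,1]$ may change between rounds; this covers the choice in the experiments of György and Kocsis. All points lie on the strictly concave, decreasing curve $x\mapsto1-x^{2/a}$. So round $l$ steps all $l$ instances, the leader never changes, and at least $N(N-1)/2$ steps are used.

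For schedules that ignore values, let the first step make an instance good with probability $1/N$, and let good instances have higher values. Good instances succeed at age $N$ and the others never do. Then $C\le2N$, while any such schedule needs at least $N^2$ steps in expectation.

### 4.3 Discussion on the Results

Our constant bounds the error in the grade, whereas the constant of György and Kocsis scales a convergence rate. Their assumptions do not imply ours. The two views meet at $\kappa=1$. There the proof of Theorem 11 uses only that, at each age, the states of grade at most $C$ are those above some value. This is the optimistic test "current value plus $g(n)$ reaches the target" on which MetaMax is based, required to identify the instances worth continuing. Rank needs no knowledge of $g$. For $\kappa>1$ the test may err near its boundary, and our results give the cost of those errors.

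The assumptions depend on what is included in the state. A richer state gives a stronger benchmark, but it can make the grade harder to estimate. For example, Assumption 8 fails if the state shows that an instance is trapped while its value still outranks viable instances. Detectably trapped instances should therefore be given the lowest value.

Perturb(K) needs an upper bound on $\kappa$, although a common unknown factor in all estimates does not affect it. Rank uses neither $\kappa$ nor the target in its decisions. Its guarantee therefore holds simultaneously for all targets, each with its own $C$ and $\kappa$. All bounds are worst-case, and we have not optimized the numerical constants.

## 5. Discounted Bandits

The same phenomenon occurs in the original setting of the index theorem. Each of $K$ independent chains on countable state spaces pays a bounded, non-negative, state-dependent reward when stepped. Step $t=0,1,\ldots$ has weight $(1-\alpha)\alpha^t$, where $0<\alpha<1$. The Gittins index $\nu(x)$ is the supremum, over positive stopping times, of expected discounted reward divided by expected discounted time. The strategy observes only estimates $s$ with $s\le\nu\le\kappa s$. Let $\rho'(K,\kappa)$ be the best achievable worst-case ratio of the optimal reward to the strategy's reward, over all such problems and all $\alpha$.

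Discounting has the following equivalent description. Give each chain an independent time $\tau_i$ with $\mathbb P(\tau_i>n)=\alpha^n$, weight every step by $1-\alpha$, and end the game once some chain has taken $\tau_i$ steps. In this section let $\Gamma_i$ and $M_i$ be the *minima* of the index and of the estimate of chain $i$ over the ages $n<\tau_i$. We use two standard facts (Whittle, 1980; Weber, 1992):

- Stepping chain $i$, at most $\tau_i$ times, as long as its index exceeds $\lambda$ earns $\mathbb E[\Gamma_i;\Gamma_i>\lambda]$.
- The optimal reward is $\mathbb E\max_i\Gamma_i$.

**Theorem 13** *For $K\geq2$ and $m=m(K,\kappa)$,*

$$\kappa^{m-2}/2400\le\rho'(K,\kappa)\le2(m+1)\kappa^{m+3}.$$

*In particular, for fixed $\kappa$, $\ln\rho'(K,\kappa)=\sqrt{2\ln\kappa\ln K}+O(\ln\ln K)$.*

**Proof** *Upper bound.* Define $G$ with $m+1$ in place of $m$, and put $A=(m+1)\kappa^{m+2}$. For all $y\ge0$,

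$$\frac{G(\kappa y)}{\max\{1,y\}}\ge\frac1A\left(G(y)-\frac1{2K}\right).\tag{6}$$

For $y\le1$ this follows from $G(\kappa)\ge1/A$. For $y\in I_k$ with $2\le k\le m+1$, it follows from $G(\kappa y)\ge G(y)/(k\kappa^k)$ and $y\le\kappa^{m+2-k}$. For larger $y$ we have $G(y)\le\Phi(1)/\Phi(m+1)\le1/(2K)$.

Draw independent weights with tail $G$, and always step the chain with the largest $Z_is_i$. Let $\Theta_i=\max_{l\ne i}Z_lM_l$. Before a chain $l\neq i$ can end the game, it must be stepped at a weighted estimate of at most $\Theta_i$. This cannot happen while the index of chain $i$ exceeds $\kappa\Theta_i/Z_i$. That threshold is independent of chain $i$ and $\tau_i$, so chain $i$ earns at least

$$\mathbb E[\Gamma_i;\Gamma_i>\kappa\Theta_i/Z_i]\ge\mathbb E[M_iG(\kappa y_i)],\qquad y_i=\Theta_i/M_i,$$

where $y_i=\infty$ if $M_i=0$.

Condition on the $M_i$ and suppose that $M^*=\max_iM_i>0$. If $M_i>0$, then $M_i\max\{1,y_i\}\ge M^*$. Also $\sum_i\mathbb EG(y_i)=1$, since almost surely exactly one chain maximizes $Z_iM_i$. By (6), the total reward is at least $\mathbb EM^*/(2A)\ge\mathbb E\max_i\Gamma_i/(2\kappa A)$.

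*Lower bound.* We may assume $R>1$. Use the stages of Lemma 4 without a target. An active step in stage $j$ pays $1/u_j$, and an idle step pays nothing. Let $\alpha=1-1/(4n_d)$, so that $\alpha^n\ge1/2$ for $n\le2n_d$.

In stage $j$ the index is at most $1/u_j$, with equality in active states. For idle states, the rule used in (5) gives

$$1/\nu\le u_{j+1}\left(1+\frac{2n_j}{q_{j+1}n_{j+1}}\right)\le\kappa u_j.$$

So $1/(\kappa u_j)$ is a valid estimate. It reveals nothing, and every estimate-based strategy earns at most $1/(Ru)$.

By (4), $K\ge n_d$. An informed strategy can therefore apply the stage-$0$ rule to $n_d$ fresh chains in turn. Each trial has expected discounted reward at least $1/(2u)$ times its expected discounted length. The trials cover the first $n_d$ steps, whose total weight is at least $1/8$. So the optimal reward is at least $1/(16u)$, and $\rho'\ge R/16\ge\kappa^{m-2}/2400$.

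The last statement follows as in Corollary 6. □

## 6. Conclusions

We determined, up to constant factors, the worst-case cost of knowing the potential of local search instances only within a fixed factor. It lies strictly between the logarithmic and the polynomial regimes, and one random weight per instance is enough to attain it. With an unlimited supply of instances, comparisons of function values at equal ages attain it up to logarithmic factors, without any tuning.

The exact logarithmic factors in Theorems 11 and 13 remain open. It would also be useful to allow estimates that are accurate only with high probability, and to measure how large $\kappa$ is for common local search algorithms.

## Appendix A. Proof of Lemma 1

Let $U_\lambda(x)$ be the supremum of $\lambda\mathbb P_x(X_\sigma=*)-\mathbb E_x\sigma$ over stopping times $0\le\sigma\le\tau$ of finite mean. Then $0\le U_\lambda\le\lambda$ and $U_\lambda(*)=\lambda$. For $x\ne*$, the Markov property shows that the supremum restricted to $\sigma\ge1$ equals $\mathbb E_xU_\lambda(X_1)-1$.

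If $\gamma(x)\ge\lambda$, no stopping time has positive payoff, so $U_\lambda(x)=0$. If $\gamma(x)\le\lambda$, then for every $\epsilon>0$ some $\sigma\ge1$ has payoff at least $-\epsilon$. In that case $U_\lambda(x)=\mathbb E_xU_\lambda(X_1)-1$.

Consequently $U_\lambda(X_{n\wedge\sigma_\lambda})-n\wedge\sigma_\lambda$ is a martingale. It follows that $\mathbb E_x\sigma_\lambda\le\lambda$. So $\sigma_\lambda$ is almost surely finite, and it ends in the target exactly when $\Gamma\le\lambda$. Letting $n\to\infty$ gives

$$U_\lambda(x)=\lambda\mathbb P_x(\Gamma\le\lambda)-\mathbb E_x\sigma_\lambda.\tag{7}$$

As a supremum of affine functions with slopes in $[0,1]$, the map $\lambda\mapsto U_\lambda(x)$ is convex and Lipschitz. By (7), $\mathbb P_x(\Gamma\le\lambda)$ is a subgradient at $\lambda$. Since $U_0=0$, integration gives $U_\lambda(x)=\mathbb E_x(\lambda-\Gamma)^+=V_\lambda(x)$. This proves (i), and substituting it in (7) proves (ii).

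For (iii), assign to each instance the quantity $V_{\bar\gamma}(x)$, where $x$ is its current state and $\bar\gamma$ is the largest grade it has visited so far. If $\bar\gamma=\infty$, its target is unreachable and we assign $0$. Let $Y_t\ge0$ be the sum of these quantities after $t$ steps, so that $Y_0=0$.

When a step raises $\bar\gamma$, the quantity at the new state is $0$ for both the old and the new value of $\bar\gamma$. By (i), each step therefore increases $Y_t$ by at most $1$ in conditional expectation, and $\mathbb EY_{t\wedge T}\le\mathbb ET$. At time $T$ the successful instance $i$ contributes $V_{\Gamma_i}(*)=\Gamma_i$. If $\mathbb ET<\infty$, Fatou's lemma gives $\mathbb E\inf_i\Gamma_i\le\mathbb EY_T\le\mathbb ET$. □
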